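\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\expit}{\operatorname{expit}}

\title{Inverting the Multivariate Logistic Transform in Every Dimension, with an Application to Binary Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependent binary variables are often described by their marginal logits and their marginal log odds ratios of all orders. These parameters underlie multivariate logistic regression and the binary knockoffs of Xie and Chan. Some values of them belong to no distribution, and existing methods detect this only by working through a table with $2^p$ cells. In this paper we prove that the distribution exists whenever the parameters are diagonally dominant:
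$\sum_{S\ni j,\,|S|\ge2}5^{|S|}|\eta_S|\le 1+|\eta_j|$ for every $j$.
The criterion does not involve $p$, and it becomes weaker as features become rarer. For pairwise models it is sharp up to a constant factor, in both the degree and the rarity. The inverse is an explicit series that needs no starting value. As a consequence, the exact binary knockoff construction is valid for every sufficiently diagonally dominant Ising or multivariate Bernoulli model. For bounded degree, a version of it can be sampled to any accuracy in polynomial time. We also prove that the multivariate Plackett construction is a copula in every dimension under weak association. Finally, we give a convex relaxation that returns a distribution for every input.
\end{abstract}

\section{Introduction}

Selecting features with a controlled false discovery rate (FDR) is a basic task in regression. \citet{barber15} introduce knockoffs for this purpose, and \citet{candes18} extend them to arbitrary responses when the feature distribution is known. For binary features, the knockoffs themselves are hard to build. The sampler of \citet{bates21} has a cost exponential in the treewidth, unless some knockoffs are set equal to their originals. The discrete maximum entropy formulation of \citet{spector22} has $4^p$ unknowns.

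\citet{xie18} take a direct route. They copy the marginal logits and log odds ratios $\eta$ of the features to the knockoffs, and then invert the mixed parametrization of \citet{glonek96}. Their FDR theorem presupposes that this inverse exists. They close by noting that the inversion needs a good starting value and can return negative probabilities, and they point to rare features as a possible cause. They leave the problem open, and they regard the exact construction as infeasible for large $p$.

The problem is as old as the multivariate logistic transform $\pi\mapsto\eta$ of \citet{mccullagh89} and \citet{glonek95}. \citet{kauermann97} shows that the transform is a diffeomorphism onto its range. The results of \citet{bergsma02} show that this range is not the whole space when $p\ge3$. \citet{qaqish06} give an algorithm that tests one input by building its table. Explicit inverses are known for $p\le2$ and in special cases \citep{marchetti16}; see \citet{rudas23} for a survey of marginal models. The inverse function theorem gives a neighborhood of independence, but with no control as $p$ grows or as a logit tends to infinity. Regression needs both kinds of control, because covariates move the logits over the whole line. We know of no earlier general criterion that supplies them. A related question concerns the multivariate Plackett construction of \citet{molenberghs94}, whose status as a proper distribution is left open by \citet[Section 4.8]{joe97}.

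Our method comes from cluster expansions. Bounding a coefficient by a count of spanning trees goes back to \citet{penrose67}, and our summation condition has the form used by \citet{kotecky86}. The closest inversion results prescribe the density \citep{jansen23}, or low order correlations at low density \citep{kuna07}. Here all $2^p-1$ parameters are prescribed, each in a different marginal table, and a new tree inequality is required.

\textbf{Our contributions.} We determine a region, free of the dimension, on which the inversion always succeeds. Specifically, we
\begin{enumerate}
\item prove that diagonal dominance implies validity, and give the inverse as a convergent series (Theorem~\ref{thm:main}),
\item show that the largest safe log odds ratio, for degree $d$ and logits of size at least $L$, has exact order $(1+L)/d$ (Theorem~\ref{thm:sharp}),
\item give a convex relaxation that is valid for every input (Theorem~\ref{thm:convex}),
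\item prove that the knockoffs of \citet{xie18} exist for diagonally dominant models, and give a polynomial time sampler for a version of them (Theorems~\ref{thm:knock} and~\ref{thm:time}),
\item answer the question about the Plackett construction under weak association, in every dimension (Theorem~\ref{thm:copula}).
\end{enumerate}

\section{Preliminaries}

\subsection{Model-X Knockoff}
A \emph{knockoff law} for $X=(X_1,\ldots,X_p)$ is a joint law of $(X,\tilde X)$ that has the correct $X$-marginal and is invariant under swapping $X_j$ with $\tilde X_j$, for each $j$. Suppose that each row of $\tilde X$ is drawn from the corresponding conditional law, without using the response. Then the knockoff+ filter at level $q$ has FDR at most $q$, for any response and any statistics with the flip-sign property \citep[Theorem 3.4]{candes18}.

\subsection{Ising Model and Multivariate Bernoulli Distribution}
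Let $V=\{1,\ldots,p\}$. A multivariate Bernoulli distribution on $\{0,1\}^V$ has the form
\begin{equation}\label{eq:mvb}
\mu(x)\propto\exp\Big\{\sum_{\emptyset\ne S\subseteq V}f_S\prod_{j\in S}x_j\Big\}.
\end{equation}
The Ising model has $f_j=\Theta_{jj}$, $f_{jk}=\Theta_{jk}$ and no larger terms.

\subsection{Two Transformations}
For a strictly positive distribution $\pi$ on $\{0,1\}^V$, let $\pi_M$ be its marginal on $M$. Put $\chi_S(x)=\prod_{j\in S}(2x_j-1)$ and
\[
\gamma_S^M=2^{-|M\setminus S|}\sum_{x_M}\chi_S(x)\log\pi_M(x_M),\qquad \emptyset\ne S\subseteq M .
\]
The log-linear parameters are $\gamma_S=\gamma_S^V$, and the multivariate logistic parameters are $\eta_S=\gamma_S^S$. We call $\eta_j$ a \emph{main effect}, and $\eta_S$ with $|S|\ge2$ an \emph{association}. A parameter vector is \emph{valid} if a strictly positive distribution has it. We use two known facts.
\begin{itemize}
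\item \textbf{Fact 1:} The map $\pi\mapsto\eta$ is injective and has nonsingular Jacobian \citep{kauermann97,bergsma02}. In particular, $(\eta_S)_{S\subseteq M}$ determines $\pi_M$. For $p=2$ the map is onto $\mathbb R^3$ \citep{plackett65}.
\item \textbf{Fact 2:} Let $\mathcal D$ be a family of sets that is closed under taking subsets, and let $\pi^0$ be strictly positive. For any real $(\gamma_S)_{S\notin\mathcal D}$, exactly one strictly positive distribution has these log-linear parameters and has the same marginals as $\pi^0$ on all sets in $\mathcal D$ \citep{barndorff78}.
\end{itemize}
Glonek's mixed parametrization uses $\eta_S$ for $S\in\mathcal D$ and $\gamma_S$ for $S\notin\mathcal D$.

\section{Inversion Procedure}

\subsection{Exact Construction of the Inverse}
We solve for the logarithms of all marginal tables together. Index their cells by $z\in\{0,1,+\}^V$, where $+$ means that a coordinate is summed out. Given $\theta_j\in(0,1)$, let $\nu$ be the product law with these success probabilities, and write
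\[
\pi(z)=\nu(z)\,e^{u(z)}.
\]
Put $v_j=\theta_j(1-\theta_j)$ and $w_j=1-2\theta_j$. Define $o_j=1$ and $y_j=z_j-\theta_j$ when $z_j\ne+$, and $o_j=y_j=0$ when $z_j=+$. The functions $1,y_j,o_j$ are a basis for the functions of $z_j$, and
\begin{equation}\label{eq:mult}
o_j^2=o_j,\qquad o_jy_j=y_j,\qquad y_j^2=v_jo_j+w_jy_j .
\end{equation}
A \emph{monomial} is a product of one basis function for each site $j$. We write $y_S=\prod_{j\in S}y_j$. Every function $u$ has a unique decomposition
\[
u=u|_{z_j=+}+y_j\,D_ju+o_j\,Q_ju,
\]
where $D_ju=u|_{z_j=1}-u|_{z_j=0}$ and $Q_ju$ do not depend on $z_j$.

The tables $\pi(z)$ are consistent with one another exactly when
\begin{equation}\label{eq:cons}
\theta_je^{u|_{z_j=1}}+(1-\theta_j)e^{u|_{z_j=0}}=e^{u|_{z_j=+}}\qquad\text{for all }j.
\end{equation}
For real or small $u$, this is equivalent to
\begin{equation}\label{eq:Q}
Q_ju=-\Lambda_j(D_ju),\qquad
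\Lambda_j(t)=\log(1-\theta_j+\theta_je^t)-\theta_jt=\sum_{k\ge2}\kappa_{j,k}\frac{t^k}{k!}.
\end{equation}
The coefficient of $y_S$ in $u$ is obtained by applying $D_j$ for $j\in S$ and putting $z_j=+$ elsewhere. It equals $\eta_S$ when $|S|\ge2$, and $\eta_j-\operatorname{logit}\theta_j$ when $S=\{j\}$. Thus $\eta$ prescribes the monomials that contain no $o_j$, and \eqref{eq:Q} prescribes the others. This suggests the following construction.

\begin{itemize}
\item \textbf{Step 1:} Set $\theta_j=\expit(\eta_j)$ and $u^{(1)}=\sum_{|S|\ge2}\eta_Sy_S$.
\item \textbf{Step 2:} For $n\ge2$, set
\begin{equation}\label{eq:rec}
u^{(n)}=-\sum_{j}o_j\,P_j\,[t^n]\,\Lambda_j\Big(\sum_{l<n}t^lD_ju^{(l)}\Big).
\end{equation}
Here $[t^n]$ extracts a Taylor coefficient, and $P_j$ deletes every monomial that contains some $o_i$ with $i<j$.
\item \textbf{Step 3:} Return $\pi=\nu\exp\big(\sum_{n\ge1}u^{(n)}\big)$.
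\end{itemize}

The system \eqref{eq:Q} is overdetermined, so we check that the series solves all of it near zero. For small $a$, the function $u=\log(1+\sum_{|S|\ge2}a_Sy_S)$ satisfies \eqref{eq:cons}. Its coefficient of $y_S$ is zero for $|S|\le1$ and $a_S+O(\|a\|^2)$ otherwise. By the inverse function theorem, $u$ is an analytic function of the associations near zero. Grouping monomials by their first factor $o_j$ shows that its homogeneous Taylor terms obey \eqref{eq:rec}. This argument also applies to complex $\theta_j$, and \eqref{eq:rec} shows that the Taylor coefficients are polynomials in $\theta$.

\subsection{Theoretical Results}
Define
\[
\delta(\eta)=\max_j\frac{1}{1+|\eta_j|}\sum_{S\ni j,\ |S|\ge2}5^{|S|}|\eta_S|,
\qquad B=\sum_j(1+|\eta_j|).
\]

\begin{theorem}\label{thm:main}
Let $p$ be arbitrary and suppose that $\delta(\eta)\le1$. Then $\eta$ is valid, and Steps 1--3 return its distribution $\pi$. For every $z$ and $m$,
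\begin{equation}\label{eq:trunc}
\Big|\log\pi(z)-\log\nu(z)-\sum_{n\le m}u^{(n)}(z)\Big|\le \tfrac12B\,\delta(\eta)^{m+1}.
\end{equation}
Every mixed parameter vector $\big((\eta_S)_{S\in\mathcal D},(\gamma_S)_{S\notin\mathcal D}\big)$ is also valid, whatever the values of $\gamma$.
\end{theorem}

If the associations satisfy $\sum_{S\ni j}5^{|S|}|\eta_S|\le1$ for all $j$, the main effects are unrestricted. A multivariate logistic regression with these associations is therefore defined for all covariate values, all regression coefficients and all cluster sizes.

A direct estimate of \eqref{eq:rec} sums over $j$ at every level of the recursion and loses a factorial. However, each single coefficient can be computed from just one site $j$. We exploit this by finding a weight that dominates the recursion at any one site. The proof uses four lemmas. Write $K_j(r)=\sum_{k\ge2}|\kappa_{j,k}|r^{k-1}/(k-1)!$.

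\begin{lemma}\label{lem:radius}
If $\theta_j=\expit(s)$ with $s$ real, then $K_j\big(\tfrac49(1+|s|)\big)\le\frac12$. If $\theta_j$ is complex and $|\theta_j|\le3$, then $K_j(1/32)\le\frac12$.
\end{lemma}

\begin{proof}
The function $\phi=\Lambda_j'$ solves $\phi'=v_j+w_j\phi-\phi^2$ with $\phi(0)=0$. Its Taylor coefficients are dominated by those of the solution of
\[
\psi'=|v_j|+|w_j|\psi+\psi^2,\qquad\psi(0)=0.
\]
The latter coefficients are nonnegative, so $K_j(r)\le\psi(r)$ for as long as $\psi$ stays finite.

In the real case, $\psi'\le v_j+\frac32\psi$ while $\psi\le\frac12$. Hence $\psi(r)\le\frac12$ for $r\le\frac23\log(1+\frac{3}{4v_j})$. Since $1/v_j\ge2+e^{|s|}$, the weighted arithmetic-geometric mean inequality gives
\[
1+\frac3{4v_j}\ge\frac52+\frac34e^{|s|}\ge\Big(\frac{15}2\Big)^{1/3}\Big(\frac98e^{|s|}\Big)^{2/3}\ge e^{2(1+|s|)/3}.
\]
In the complex case, $|v_j|\le12$ and $|w_j|\le7$, so $\psi'\le16$ while $\psi\le\frac12$.
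\end{proof}

Fix weights $\omega_j>0$ and sets $S_1,\ldots,S_n\subseteq V$, with repetitions allowed. For a nonempty $A\subseteq[n]=\{1,\ldots,n\}$, put
\[
S_A=\bigcup_{a\in A}S_a,\qquad \ell_A=\sum_{a\in A}|S_a|,\qquad
\T(A)=\sum_{\text{trees }\tau\text{ on }A}\ \prod_{\{a,a'\}\in\tau}\ \sum_{i\in S_a\cap S_{a'}}\omega_i .
\]
Thus $\T(A)$ is the total weight of the \emph{labelled trees} on $A$, in which each edge carries a site $i$ common to its two ends and has weight $\omega_i$. A singleton has $\T=1$. Let $\mathcal P_{j,k}(A)$ be the set of partitions of $A$ into $k$ blocks $A_1,\ldots,A_k$ with $j\in S_{A_l}$ for every $l$.

\begin{lemma}\label{lem:cut}
For every site $j$ and every $k\ge2$,
\[
(k-1)!\,\omega_j^{k-1}\sum_{\mathcal P_{j,k}(A)}\ \prod_{l=1}^k\T(A_l)\le\T(A).
\]
\end{lemma}

\begin{proof}
Let $J=\{a\in A:j\in S_a\}$ and $m=|J|$. The sum is empty unless $m\ge k$. We count, by weight, the labelled trees on $A$ with $k-1$ marked edges, all carrying the label $j$. The edges labelled $j$ form a forest on $J$, so this count is at most $\binom{m-1}{k-1}\T(A)$.

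Deleting the marked edges leaves a partition in $\mathcal P_{j,k}(A)$ and a labelled tree on each block. Conversely, let $m_l=|A_l\cap J|\ge1$. By Cayley's formula, such trees can be joined by edges labelled $j$ in $m^{k-2}\prod_lm_l$ ways. Since $\prod_lm_l\ge m-k+1$, this number is at least $(k-1)!\binom{m-1}{k-1}$. Comparing the two counts proves the lemma.
\end{proof}

The next lemma is needed in two bases $1,y_j,h_j$. The second is used only in Section~\ref{sec:app}. To each basis we attach an element $g_j$ and a constant $b$.
\begin{itemize}
\item \textbf{Basis I:} $h_j=o_j$ and $g_j=y_j+\frac12h_j$, with any $b\ge\max_j\max\{1+|w_j|,\,2|v_j|+\frac12\}$. For $\theta_j\in(0,1)$ we may take $b=2$.
\item \textbf{Basis II:} $h_j=o_j-1$ and $g_j=1+y_j+\frac12h_j$, with $\theta_j\in(0,1)$ and $b=3$. Here $h_j^2=-h_j$, $h_jy_j=0$ and $y_j^2=v_j+v_jh_j+w_jy_j$.
\end{itemize}
In both bases, $D_j$ extracts the coefficient of $y_j$ and $Q_j$ extracts that of $h_j$. Put $g_I=\prod_{j\in I}g_j$. Write $F\ll G$ if the modulus of each coefficient of $F$ is at most the corresponding coefficient of $G$. If $g_j^2$ is expanded with all multiplication constants replaced by their moduli, the result is $\ll bg_j$. Multiplication acts site by site, so
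\begin{equation}\label{eq:prod}
F\ll g_I,\quad G\ll g_J\quad\Longrightarrow\quad FG\ll b^{|I\cap J|}g_{I\cup J}.
\end{equation}

\begin{lemma}[Tree inequality]\label{lem:tree}
Work in either basis. Suppose that $K_j(r_j)\le\frac12$ for all $j$, and put $\omega_j=1/(br_j)$. Let $u$ be an analytic function of $(t_1,\ldots,t_n)$ that vanishes at the origin and satisfies \eqref{eq:Q} near it. Put $u_A=\big(\prod_{a\in A}\partial_{t_a}\big)u|_{t=0}$. Assume that $u_{\{a\}}\ll g_{S_a}$ for each $a$, and that every monomial of $u_A$ contains some $h_j$ when $|A|\ge2$. Then
\[
u_A\ll b^{\ell_A-|S_A|}\,\T(A)\,g_{S_A}\qquad\text{for all nonempty }A.
\]
\end{lemma}

\begin{proof}
We use induction on $|A|$. Singletons are covered by the assumption. Let $|A|\ge2$ and fix a site $j$. By induction, $D_ju_{A'}=0$ whenever $A'\subsetneq A$ and $j\notin S_{A'}$. Differentiating \eqref{eq:Q} therefore gives
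\[
Q_ju_A=-\sum_{k\ge2}\kappa_{j,k}\sum_{\mathcal P_{j,k}(A)}\ \prod_{l=1}^kD_ju_{A_l}.
\]
This is zero if $j\notin S_A$. Otherwise each factor satisfies
$D_ju_{A_l}\ll b^{\ell_{A_l}-|S_{A_l}|}\T(A_l)\,g_{S_{A_l}\setminus j}$.
When the factors are multiplied using \eqref{eq:prod}, the total exponent of $b$ is
\[
\sum_l\big(\ell_{A_l}-|S_{A_l}|\big)+\sum_l\big(|S_{A_l}|-1\big)-\big(|S_A|-1\big)=\ell_A-|S_A|-(k-1).
\]
Lemma~\ref{lem:cut} and the relation $b\omega_j=1/r_j$ now give
\[
Q_ju_A\ll K_j(r_j)\,b^{\ell_A-|S_A|}\T(A)\,g_{S_A\setminus j}
\ll\tfrac12\,b^{\ell_A-|S_A|}\T(A)\,g_{S_A\setminus j}.
\]
Since $h_j$ has coefficient $\frac12$ in $g_j$, this is the claimed bound for all monomials that contain $h_j$. Every monomial of $u_A$ contains some $h_j$, so the induction is complete.
\end{proof}

The last lemma is the standard summation of trees.

\begin{lemma}\label{lem:sum}
Let $\zeta_S\ge0$ satisfy $\omega_j\sum_{S\ni j}\zeta_Se^{|S|/2}\le\frac12$ for all $j$. Then, for every $j$,
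\[
\sum_{n\ge1}\frac1{n!}\sum_{S_1,\ldots,S_n:\ j\in S_{[n]}}\T([n])\prod_{a=1}^n\zeta_{S_a}\le\sum_{S\ni j}\zeta_Se^{|S|/2}.
\]
\end{lemma}

\begin{proof}
Root each tree at a set that contains $j$. The left side is then at most $\sum_{S\ni j}\zeta_SF(S)$, where $F(S)$ is the exponential generating function of trees with root $S$ and weights $\zeta$ on the other vertices. Its restrictions $F_m$ to depth at most $m$ satisfy $F_0=1$ and
\[
F_{m+1}(S)=\exp\Big\{\sum_{i\in S}\omega_i\sum_{S'\ni i}\zeta_{S'}F_m(S')\Big\}.
\]
By induction, $F_m(S)\le e^{|S|/2}$. Now let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta=\delta(\eta)>0$. Given $S_1,\ldots,S_n$, take the local solution whose part free of the $o_j$ is $\sum_at_ay_{S_a}$. It satisfies the assumptions of Lemma~\ref{lem:tree} in Basis I, with $u_{\{a\}}=y_{S_a}$. By Taylor's formula,
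\begin{equation}\label{eq:taylor}
u^{(n)}=\frac1{n!}\sum_{S_1,\ldots,S_n}u_{[n]}\prod_{a=1}^n\eta_{S_a}.
\end{equation}
By Lemma~\ref{lem:radius} we may take $b=2$ and $r_j=\frac49(1+|\eta_j|)$. Since $|y_j|+\frac12o_j\le2$, Lemma~\ref{lem:tree} gives $|u_{[n]}(z)|\le2^{\ell_{[n]}}\T([n])$.

Put $\zeta_S=2^{|S|}|\eta_S|/\delta$ for $|S|\ge2$. Since $2\sqrt e<5$,
\[
\sum_{S\ni j}\zeta_Se^{|S|/2}\le\frac{4e}{25}(1+|\eta_j|),
\qquad
\omega_j\sum_{S\ni j}\zeta_Se^{|S|/2}\le\frac98\cdot\frac{4e}{25}<\frac12 .
\]
Apply Lemma~\ref{lem:sum} and sum over $j$. We obtain
\begin{equation}\label{eq:abs}
\sum_{n\ge1}\delta^{-n}|u^{(n)}(z)|\le B/2\qquad\text{for every }z.
\end{equation}

Thus $\sum_nt^nu^{(n)}$ converges absolutely for $|t|\le1$. It satisfies \eqref{eq:cons} for small $t$. By the identity theorem and continuity, it does so at $t=1$. The sum $u$ is real and vanishes at $(+,\ldots,+)$, so $\nu e^u$ is the family of marginals of a strictly positive distribution. The part of $u$ free of the $o_j$ is $u^{(1)}$, so this distribution has parameter $\eta$. The bound \eqref{eq:trunc} follows from \eqref{eq:abs}, and the last statement follows from Fact 2.
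\end{proof}

We next show that the shape of the criterion cannot be improved. Call $\eta$ \emph{pairwise of degree $d$} if $\eta_S=0$ for $|S|\ge3$ and each site lies in at most $d$ pairs with $\eta_{jk}\ne0$. Let $a^*(d,L)$ be the supremum of all $a$ such that, in every dimension, every such vector with $\min_j|\eta_j|\ge L$ and $\max_{j,k}|\eta_{jk}|\le a$ is valid.

\begin{theorem}\label{thm:sharp}
For all $d\ge3$ and $L\ge0$,
\[
\frac{1+L}{25\,d}\le a^*(d,L)\le\frac{10\,(1+L)}{d}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, put $c=\lceil d/2\rceil\ge2$. Take $c+1$ core sites with main effects $-L$ and pairwise associations $-5/c$. Add a set $H$ of $\lfloor d/2\rfloor$ further sites, each having association $L/|H|$ with each core site. Set all other associations to zero. The degree is at most $d$, and all associations have size at most $10(1+L)/d$.

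Suppose that this vector is valid along a sequence on which the main effects in $H$ tend to $-\infty$. By Fact 1, the variables in $H$ are independent. Fix a pair $I$ of core sites. For $C\subseteq H$, let $\mu_C$ be the law of $X_I$ given $X_C\equiv1$. We claim that
\[
\eta_S(\mu_C)\longrightarrow\sum_{C'\subseteq C}\eta_{S\cup C'}\qquad(\emptyset\ne S\subseteq I).
\]
By the definition of $\eta$,
\[
\eta_{S\cup C}=\sum_{C'\subseteq C}(-1)^{|C\setminus C'|}\,\eta_S\big(X_I\mid X_{C'}\equiv1,\ X_{C\setminus C'}\equiv0\big).
\]
The conditional law in the term $C'$ differs from $\mu_{C'}$ by $o(1)$, because the variables in $H$ are independent and their means tend to zero. For $C'\subsetneq C$, induction and Fact 1 show that $\mu_{C'}$ converges to a strictly positive $2\times2$ table. Hence those terms converge to their claimed limits, and M\"obius inversion gives the claim for $C$.

Now take $C=H$. Given $X_H\equiv1$, the core variables have limiting means $\frac12$ and limiting log odds ratios $-5/c$. Their limiting correlations are therefore $-\tanh\frac5{4c}$. The conditional variance of their sum tends to $\frac{c+1}4\big(1-c\tanh\frac5{4c}\big)$. This is negative, since $c\tanh\frac5{4c}\ge2\tanh\frac58>1$, and we have a contradiction.
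\end{proof}

\subsection{Approximation Construction}
Outside the region of Theorem~\ref{thm:main} an exact inverse may not exist. An arbitrarily small change of the transform removes this obstacle. For $\lambda\in[0,1]$, define
\[
\eta_S^\lambda(\pi)=\sum_{M\supseteq S}\lambda^{|M\setminus S|}(1-\lambda)^{p-|M|}\,\gamma_S^M .
\]
Each variable outside $S$ is conditioned on with probability $\lambda$ and is summed out otherwise. Thus $\eta^0=\eta$ and $\eta^1=\gamma$.

\begin{theorem}\label{thm:convex}
For each $\lambda\in(0,1]$, the map $\eta^\lambda$ is a diffeomorphism from the strictly positive distributions onto $\mathbb R^{2^p-1}$. The preimage $\pi^\lambda$ of $\xi$ is the unique minimizer of the strictly convex function
\[
\sum_{M\subseteq V}\lambda^{|M|}(1-\lambda)^{p-|M|}\sum_{x_M}\pi_M(x_M)\log\pi_M(x_M)-\sum_{S\ne\emptyset}(\lambda/2)^{|S|}\xi_S\,\E_\pi\chi_S .
\]
If $\xi$ is a valid logistic parameter, then $\pi^\lambda$ converges to its distribution as $\lambda\to0$. Otherwise $\min_x\pi^\lambda(x)\to0$.
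\end{theorem}

\begin{proof}
Use the coordinates $m_S=\E_\pi\chi_S$, so that $\pi_M=2^{-|M|}\sum_{S\subseteq M}m_S\chi_S$. The derivative of the objective in $m_S$ is $(\lambda/2)^{|S|}(\eta_S^\lambda-\xi_S)$. Every term of the objective is convex. The term $M=V$ has a positive definite Hessian, and has slope $-\infty$ along any segment from the boundary into the interior. Hence the minimizer on the closed simplex is unique and interior. This proves the first two statements.

If $\xi=\eta(\pi^0)$, then Fact 1 and the implicit function theorem at $\lambda=0$ give solutions of $\eta^\lambda(\pi)=\xi$ that tend to $\pi^0$. By uniqueness these are $\pi^\lambda$. Conversely, any strictly positive limit point of $\pi^\lambda$ has logistic parameter $\xi$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Binary Knockoffs}
Let $X$ have the law $\mu$ in \eqref{eq:mvb}, with logistic parameter $\eta$. For a nonempty set $I$ of coordinates of $(X,\tilde X)$, put $\bar\eta_I=0$ if $I$ contains both $X_j$ and $\tilde X_j$ for some $j$. Otherwise put $\bar\eta_I=\eta_S$, where $S$ is obtained from $I$ by dropping the tildes. The exact construction of \citet{xie18}, with their suggested zeros, uses $\bar\eta_I$ for $|I|\le p$ and a constant $\gamma_I$ for $|I|>p$.

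\begin{theorem}\label{thm:knock}
Let $p\ge2$ and suppose that
\begin{equation}\label{eq:dd}
\sum_{S\ni j,\ |S|\ge2}25^{|S|}|f_S|\le1+|f_j|\qquad\text{for all }j.
\end{equation}
Then $\bar\eta$ is valid, with distribution $\bar\pi$, and the mixed parameter of Xie and Chan is valid for every choice of the constant. All these distributions are knockoff laws for $\mu$ in which $\tilde X_j$ is independent of $X_j$ for each $j$. Each gives finite sample FDR control.
\end{theorem}

For an Ising model, \eqref{eq:dd} reads $\sum_{k\ne j}|\Theta_{jk}|\le(1+|\Theta_{jj}|)/625$. The graph is arbitrary, and the features may be arbitrarily rare.

\begin{proof}
We first bound $\eta$ in terms of $f$. Take $\theta_j=\expit(f_j)$ and define
\[
u(z)=\log\E_\nu\Big[\exp\Big\{t\sum_{|S|\ge2}f_S\prod_{j\in S}X_j\Big\}\ \Big|\ X_j=z_j\text{ whenever }z_j\ne+\Big].
\]
This satisfies \eqref{eq:cons}, and $\mu\propto\nu e^u$ at $t=1$. Expand it as in \eqref{eq:taylor}, with $tf_S$ in place of $\eta_S$, and use Basis II. We have $u_{\{a\}}=\prod_{j\in S_a}(\theta_j+y_j)\ll g_{S_a}$. For $|A|\ge2$, the function $u_A$ vanishes on $\{0,1\}^V$, because $u$ is linear in the interactions there. So each of its monomials contains some $h_j$. Lemma~\ref{lem:tree} applies with $b=3$ and $\omega_j=\frac34(1+|f_j|)^{-1}$.

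To read off logistic parameters, we substitute $h_j=o_j-1$ and keep the monomials $y_S$. Give $y_S$ the weight $10^{|S|}$. The weighted sum of the moduli of these coefficients in $u_A$ is at most
\[
(1+10+\tfrac12)^{|S_A|}\,3^{\ell_A-|S_A|}\,\T(A)\le 11.5^{\ell_A}\,\T(A).
\]
The same quantity bounds $|u_A(z)|$. Put $\zeta_S=1.1\cdot11.5^{|S|}|f_S|$ for $|S|\ge2$. By \eqref{eq:dd},
\[
\sum_{S\ni j}\zeta_Se^{|S|/2}\le1.1\Big(\frac{11.5\sqrt e}{25}\Big)^2(1+|f_j|)\le\frac23(1+|f_j|),
\]
so Lemma~\ref{lem:sum} applies. The series converges for $|t|\le1.1$. Its exponential equals the expectation defining $u$, by the identity theorem.

Let $\eta_S^{(n)}$ be the coefficient of $t^ny_S$ after the substitution. These terms sum to $\eta_S$ when $|S|\ge2$, and to $\eta_j-f_j$ when $S=\{j\}$. Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:forward}
\sum_{n\ge1}1.1^n\sum_{S\ni j}10^{|S|}|\eta_S^{(n)}|\le\tfrac23(1+|f_j|).
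\end{equation}
In particular $|\eta_j-f_j|\le(1+|f_j|)/15$, and so $1+|f_j|\le\frac{15}{14}(1+|\eta_j|)$.

Each $S\ni j$ gives rise to $2^{|S|-1}$ sets $I$ that contain $X_j$, and equally many that contain $\tilde X_j$. Therefore
\[
\delta(\bar\eta)\le\tfrac12\cdot\tfrac23\cdot\tfrac{15}{14}=\tfrac5{14},
\]
and Theorem~\ref{thm:main} gives both validity statements. The parameters are invariant under swaps, so by uniqueness the distributions are too. By Fact 1, the $X$-marginal is $\mu$. Finally, $X_j$ and $\tilde X_j$ have log odds ratio zero, so they are independent.
\end{proof}

A restriction of this form is necessary. Take $p=2$, $f_1=f_2=-L$ and $f_{12}=2L$. The features have means $\frac12$ and correlation $\rho=\tanh(L/2)$. The construction would give $X_1+\tilde X_1-X_2-\tilde X_2$ the variance $1-2\rho$, which is negative for $L>\log3$.

\subsection{Computational Cost}
Call a family of associations or interactions \emph{$d$-sparse} if its nonzero terms involve at most $d$ sites each, and each site lies in at most $d$ of them. We count arithmetic operations. The degrees of the polynomials below depend only on $d$.

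\begin{theorem}\label{thm:time}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $\eta$ is $d$-sparse and $\delta(\eta)\le\frac12$, then any $\log\pi(z)$ can be computed to within $\epsilon$ in time polynomial in $B/\epsilon$.
\item[(b)] If $f$ is $d$-sparse and satisfies \eqref{eq:dd}, the same holds for $\log\bar\pi(z)$. For $N$ observations, one can sample knockoffs in time polynomial in $NB/\epsilon$ whose conditional law is within a factor $e^{\pm\epsilon}$ of the exact one at every point. The resulting FDR is at most $qe^\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:trunc}, it suffices to compute $m=O(\log(2B/\epsilon))$ terms. Join two sites when they lie in a common nonzero term. This graph has degree at most $d^2$. By Lemma~\ref{lem:tree}, each monomial of order at most $m$ lies inside a connected set of at most $dm$ sites. The same is true of the partial products in \eqref{eq:rec}. Walking around a spanning tree shows that only $e^{O(m)}$ such sets contain a given site. So \eqref{eq:rec} can be run on lists of monomials in time $\mathrm{poly}(p)\,e^{O(m)}$.

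(b) The same recursion in Basis II computes all $\eta_S^{(n)}$ with $n\le m$ in time $\mathrm{poly}(p)\,e^{O(m)}$. By \eqref{eq:forward}, this gives the main effects to within $O(B\,1.1^{-m})$.

Next give the doubled system the associations $\eta_S(t)=\sum_nt^n\eta_S^{(n)}$ and the main effects $\eta_j+s_j$. We claim that its solution $u(z)$ is analytic and $O(B)$ for complex $|t|<1.1$ and $|s_j|<\frac19$. With $r_j=\frac49(1+|\eta_j|)$, the shift $s_j$ moves $\theta_j$ by at most $K_j(r_j/4)\le\frac18$. It replaces $K_j(r)$ by at most $K_j(r+\frac19)$. So Lemma~\ref{lem:tree} holds in Basis I with $b=\frac94$ and radius $\frac34r_j$, and $|y_j|+\frac12\le b$. By \eqref{eq:forward}, the bound $\frac5{14}$ holds for all these $t$. The hypothesis of Lemma~\ref{lem:sum} then follows from
\[
\frac43\Big(\frac{9\sqrt e}{20}\Big)^2\frac5{14}<\frac12,
\]
which proves the claim.

By Cauchy's estimates, truncating at order $m$ in $t$ and using the approximate main effects changes $\log\bar\pi(z)$ by $O(B^2\,1.1^{-m})$. The coefficient of $t^n$ is given by \eqref{eq:rec} plus the prescribed monomials $y_I$ of that order. After the tildes are dropped, its monomials again lie in connected sets of at most $dn$ sites. The cost is therefore as in (a).

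To sample, draw the $Np$ knockoff entries one at a time. Each conditional probability is obtained by normalizing two values of $\bar\pi(z)$, whose logarithms we compute to within $\epsilon/(2Np)$. The total error is a factor of at most $e^{\pm\epsilon}$. The FDR bound follows because the false discovery proportion is nonnegative.
\end{proof}

\subsection{Ordinal and Continuous Features}
\citet{molenberghs94} seek a distribution whose dichotomizations have the same associations at all cut points. This asks for more than the validity of each table, since all the tables must come from one distribution.

\begin{theorem}\label{thm:copula}
Suppose that $\sum_{S\ni j,\,|S|\ge2}100^{|S|}|\eta_S|\le1$ for all $j$. Then there is a random vector $U$ on $(0,1)^p$, with uniform marginals and a smooth positive density, such that for every $\theta\in(0,1)^p$ the indicators $1\{U_j\le\theta_j\}$ have associations $(\eta_S)$.
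\end{theorem}

\begin{proof}
Let $\pi^\theta$ be the table with means $\theta$ given by Theorem~\ref{thm:main}, and put $C(\theta)=\pi^\theta(1,\ldots,1)$. Grouping the terms of \eqref{eq:taylor} by $I=S_{[n]}$ gives
\[
C(\theta)=\prod_j\theta_j\cdot\exp\Big\{\sum_IG_I(\theta_I)\Big\}.
\]
For complex $|\theta_j|\le3$, apply Lemma~\ref{lem:tree} in Basis I with $b=25$ and $r_j=1/32$. Since $|y_j|\le4$, we have $5^{|S_A|}|u_A(1,\ldots,1)|\le25^{\ell_A}\T(A)$. Lemma~\ref{lem:sum} applies with $\zeta_S=25^{|S|}|\eta_S|$ and $\omega_j=32/25$. It shows that each $G_I$ is analytic on the polydisc and that, in the supremum norm,
\begin{equation}\label{eq:G}
\sum_{I\ni j}5^{|I|}\|G_I\|\le e/16 .
\end{equation}

Let $\varphi_1,\ldots,\varphi_p$ be independent angles with density $(1+\cos\varphi)/(2\pi)$, and put $\vartheta_j=\theta_j(1+2e^{\mathrm i\varphi_j})$. For $g$ analytic on the disc of radius 3 and $0\le\theta_j<1$, we have $\E g(\vartheta_j)=g(\theta_j)+\theta_jg'(\theta_j)$. Hence
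\[
\partial_1\cdots\partial_pC(\theta)=Z_V,\qquad\text{where}\quad Z_J=\E\exp\Big\{\sum_{I\subseteq J}G_I(\vartheta_I)\Big\}.
\]

We show that $Z_V\ne0$ by the inductive argument of \citet{dobrushin96}. Expand the product $\prod_I\{1+(e^{G_I}-1)\}$ and split off the connected family of sets that covers $j$. By independence,
\[
Z_J=Z_{J\setminus j}+\sum_{P:\ j\in P\subseteq J}\varrho(P)\,Z_{J\setminus P}.
\]
Here $\varrho(P)$ is the sum of $\E\prod_I(e^{G_I}-1)$ over connected families with union $P$. Such a family has $\T\ge1$ when all $\omega_j=1$. So \eqref{eq:G} and Lemma~\ref{lem:sum}, with $\zeta_I=2^{|I|+1}\|G_I\|$, give $\sum_{P\ni j}2^{|P|}|\varrho(P)|\le\frac12$.

We claim that $|Z_J|\ge\frac12|Z_{J\setminus j}|>0$ for all $j\in J$. If this holds for all smaller sets, then $|Z_{J\setminus P}|\le2^{|P|-1}|Z_{J\setminus j}|$, and the last display gives the claim for $J$. Thus the real number $Z_V$ never vanishes as the associations are scaled down to zero, where it equals 1. Hence $Z_V>0$.

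The function $C$ vanishes when any $\theta_j=0$, and it tends to 1 as $\theta\to(1,\ldots,1)$. So it is a distribution function with density $Z_V$. Let $U$ have this law. By Fact 1, $\pi^\theta_S$ depends on $\theta$ only through $\theta_S$. Letting the other coordinates tend to 1 gives $\Pr(U_j\le\theta_j,\ j\in S)=\pi_S^\theta(1,\ldots,1)$ for every $S$. These probabilities determine the law of the indicators, which is therefore $\pi^\theta$.
\end{proof}

\section{Conclusions and Discussions}

We have shown that the multivariate logistic transform can be inverted, in every dimension, whenever each variable's total association is small compared with one plus the size of its logit. This settles the existence question of \citet{xie18} on a region whose size is optimal up to constants for pairwise models. It also clarifies the role of rare features. Extreme main effects enlarge this region, so a failure always requires large associations. In data, such associations can come from nearly empty cells.

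Our criterion is sufficient and does not describe the whole range of the transform. The constants are conservative, especially in Theorems~\ref{thm:knock} and~\ref{thm:copula}. The running time in Theorem~\ref{thm:time} has a large exponent, the program in Theorem~\ref{thm:convex} still has $2^p$ unknowns, and we report no numerical experiments. The exact constant in Theorem~\ref{thm:sharp} remains open. Its upper bound uses negative associations, and we do not know whether a common positive odds ratio is valid for clusters of every size.

\noindent\textbf{Note on Theorem~\ref{thm:time}.} The scheme of truncating a convergent expansion at logarithmic order and enumerating connected sets is Barvinok's interpolation method, in the form given by \citet{patel17}.

\end{document}
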